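\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vl}{\vec{\lambda}}

\begin{document}

\title{Energy-Delay Thresholds in Opportunistic Spectrum Access: Existence for Multiple Channels and Monotonicity for a Single Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user of a cognitive radio network can sleep, pay to sense a licensed channel, or fall back on a costly dedicated channel, while its packet accumulates a delay penalty. For one two-state Markov channel, Habachi, Hayel and El-Azouzi stated that an average-optimal policy senses when its belief exceeds a delay-dependent threshold. They left open the case of several channels, and whether the threshold decreases with the delay. We study both questions with perfect sensing, positive transition probabilities, and a nonnegative net reward for a licensed transmission. We prove that the decision to sleep has a threshold structure for any number of independent channels. The channels may differ if the user chooses which one to sense, and are identical if it must sense the one with the largest belief. For one channel and any fixed unbounded nondecreasing penalty, we prove that a nonincreasing threshold curve is optimal for all admissible costs if and only if the channel is not positively correlated. If the penalty is also concave, two nonincreasing curves always suffice, the curve being selected by the way the previous packet was sent. For the penalty $l^a$, $a>0$, two curves suffice for all channels and costs exactly when $a\le1$.
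\end{abstract}

\section{Introduction}

Licensed frequency bands are often left idle by their primary users. Opportunistic spectrum access (OSA) lets a secondary user (SU) transmit during these periods, provided that it senses the band first. Sensing uses energy, so an SU that expects a busy channel would rather sleep. Sleeping delays its packet. When the delay becomes too large, the SU may turn to a dedicated channel, such as a cellular link, at a higher price.

Habachi, Hayel and El-Azouzi \cite{HHE} modeled this tradeoff as a partially observable Markov decision process (POMDP) with the average reward criterion. Their main result \cite[Prop.~4]{HHE} concerns a single licensed channel: at each packet delay, the SU should sleep when its belief that the channel is idle lies below a threshold. Their simulations suggested two further properties, which they did not prove. The first is that a threshold structure persists with several identical channels. The second is that, with one channel, the threshold decreases as the packet gets older.

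Belief thresholds are known in several neighboring models. Chen, Zhao and Swami \cite{CZS} obtained one for a single channel and an SU with a finite battery. Yao, Bedewy and Shroff \cite{YBS} and Wang et al.\ \cite{Wang} obtained them for the age of information on one positively correlated channel. These two theorems hold at each fixed age and do not compare different ages. Mitsuhashi and Sasahara \cite{MS} studied a discounted stopping problem, in which a sensor moves permanently to a backup channel, and proved that the stopping region grows with the holding time. Their stopping model has no sleep action. For several identical channels, the rule that senses the most promising one was analyzed in \cite{ZKL,Ahmad}, for a user that senses in every slot and has no delay cost. Shrinking intervals between costly observations go back to the checking problem of Barlow, Hunter and Proschan \cite{BHP}, where the hidden state changes only once.

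This paper addresses both questions of \cite{HHE}, under the standing assumptions of Sections~\ref{sec:model} and~\ref{sec:pomdp}. Its contributions are the following.
\begin{itemize}
\item We extend the threshold theorem to any number of channels, with correlations of either sign (Theorem~\ref{th:multi}). The result covers different channels when the SU selects the channel, and identical channels under the selection rule of \cite{HHE}. The threshold of a channel may depend on the other beliefs. A maximum delay, which is assumed in \cite{HHE}, is derived for every unbounded penalty.
\item For one channel and any unbounded penalty, we determine the channels on which a nonincreasing threshold curve is optimal for all costs (Theorem~\ref{th:one}). They are the memoryless and the negatively correlated ones. On every positively correlated channel, there are costs for which all such curves lose average reward.
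\item For one channel and an unbounded concave penalty, such as the logarithm used in \cite{HHE}, we prove that two nonincreasing curves are always enough (Theorem~\ref{th:two}). For every superlinear power penalty, this fails for some channel and costs.
\end{itemize}

Theorem~\ref{th:multi} adapts the classical comparison of a convex action value with an affine one, used for a single channel in \cite{LZ,HHE}. Our use of positive transition probabilities to bound the value function is in the tradition of \cite{Platzman}. Theorems~\ref{th:one} and~\ref{th:two} rest on comparisons between sensing schedules. We do not rely on the proofs in \cite{HHE}, one step of which can fail (Section~\ref{sec:ex2}).

Section~\ref{sec:model} presents the network and Section~\ref{sec:pomdp} the decision problem. Section~\ref{sec:multi} treats multiple channels, and Section~\ref{sec:single} the dependence on the delay. Section~\ref{sec:num} gives exact examples, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

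\section{Cognitive Radio Network Model}\label{sec:model}

We use the model of \cite{HHE}. Time is slotted, and there are $N$ independent licensed channels. Channel $n$ is a Markov chain on $\{0,1\}$, where $0$ means idle and $1$ means busy, with transition matrix
\[
\begin{pmatrix}\alpha_n&1-\alpha_n\\ \beta_n&1-\beta_n\end{pmatrix},
\qquad 0<\alpha_n,\beta_n<1 .
\]
The channel is positively correlated if $\alpha_n>\beta_n$. We set
\[
\kappa=\prod_{n=1}^N\min\{\alpha_n,\beta_n,1-\alpha_n,1-\beta_n\}.
\]
The SU knows these matrices. It holds one packet at a time, and a new packet replaces each one that is sent. In each slot it can sense at most one licensed channel, without error. The dedicated channel is always available.

\section{Partially Observable Markov Decision Process Framework}\label{sec:pomdp}

\subsubsection{State}
The state is $(\vl,l)$. The belief $\lambda_n$ is the conditional probability that channel $n$ is idle, and $l\ge1$ is the delay of the current packet. The delay returns to $1$ after a transmission and otherwise grows by one.

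\subsubsection{Action}
Action $0$ is to sleep. Under actions $1$ and $2$, the SU senses a channel and transmits on it if it is idle. If it is busy, the SU keeps the packet under action $1$ and uses the dedicated channel under action $2$.

\subsubsection{Observation and belief}
After a slot of sleep the belief vector is $\Omega\vl$, with coordinates $\beta_n+(\alpha_n-\beta_n)\lambda_n$. If channel $n$ is found idle or busy, the $n$th of these coordinates is replaced by $\alpha_n$ or $\beta_n$, respectively. The resulting vectors are denoted by $\Omega_n^0\vl$ and $\Omega_n^1\vl$.

\subsubsection{Channel choice policy}
We consider two settings. Under \emph{free choice}, the channels are arbitrary and every index $n$ is admissible for sensing.

Under \emph{greedy choice}, all channels have the same parameters $(\alpha,\beta)$ and the SU must sense one with the largest belief. This is the setting simulated in \cite{HHE}. As observed in \cite{ZKL,Ahmad}, the rule can be implemented with a list. Sort the channels by decreasing belief and sense the head. The following updates keep the list sorted.
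\begin{itemize}
\item If $\alpha\ge\beta$, keep the order after sleep or an idle result. After a busy result, move the head to the tail.
\item If $\alpha<\beta$, reverse the list after sleep or an idle result. After a busy result, keep the head and reverse the rest.
\end{itemize}
In this setting we index channels by their position, so only $n=1$ is admissible, and we include these permutations in $\Omega$, $\Omega_1^0$ and $\Omega_1^1$. We apply the same permutations to unsorted vectors, which extends the problem to all of $[0,1]^N$.

In both settings, for every admissible $n$,
\begin{equation}\label{eq:key}
\Omega_n^0\vl\text{ and }\Omega_n^1\vl\text{ do not depend on }\lambda_n,
\qquad \Omega\vl=\Omega_n^0\vl\ \text{ when }\lambda_n=1 .
\end{equation}

\subsubsection{Reward and costs}
A transmission earns $\Phi$. It costs $P_p$ on a licensed channel and $P_{3G}$ on the dedicated one. Sensing costs $c_s$. As in the optimality equations of \cite{HHE}, a slot without transmission costs $f(l)$. Throughout the paper, $f$ is nonnegative and nondecreasing, and
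\begin{equation}\label{eq:costs}
c_s>0,\qquad P_{3G}\ge P_p,\qquad \Phi\ge c_s+P_p .
\end{equation}
These conditions are also used in \cite{HHE}. We call costs satisfying \eqref{eq:costs} \emph{admissible}, and we write $B=(P_{3G}-P_p)/\kappa$.

\subsubsection{Policies}
A policy may use the whole history and may randomize. It is optimal if it maximizes $\liminf_{T}T^{-1}\mathbb E\sum_{t=1}^Tr_t$, where $r_t$ is the net reward in slot $t$. Given a function $V$, the action values are
\begin{align*}
Q_0(\vl,l)&=-f(l)+V(\Omega\vl,l+1),\\
Q_1^n(\vl,l)&=-c_s+\lambda_n[\Phi-P_p+V(\Omega_n^0\vl,1)]+(1-\lambda_n)[-f(l)+V(\Omega_n^1\vl,l+1)],\\
Q_2^n(\vl,l)&=-c_s+\lambda_n[\Phi-P_p+V(\Omega_n^0\vl,1)]+(1-\lambda_n)[\Phi-P_{3G}+V(\Omega_n^1\vl,1)].
\end{align*}
Put $Q^n=\max\{Q_1^n,Q_2^n\}$. The optimality equation is
\begin{equation}\label{eq:acoe}
g+V(\vl,l)=\max\Big\{Q_0(\vl,l),\ \max_{n\text{ admissible}}Q^n(\vl,l)\Big\}.
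\end{equation}

\begin{proposition}\label{pr:value}
Under free or greedy choice, equation \eqref{eq:acoe} has a solution $(g,V)$ such that $-B\le V\le0$, $V$ is convex in each $\lambda_n$, and $V$ is nonincreasing in $l$. If $f$ is concave, this $V$ is also convex in $l$. For any bounded solution, $g$ is the optimal average reward, and a policy that always takes a maximizing action is optimal.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:value}.\end{IEEEproof}

Unless we construct another solution explicitly, $(g,V)$ is the one given by this proposition.

\section{Optimal Threshold Policy for Multiple Channels}\label{sec:multi}

Let $\vl_{-n}$ denote the beliefs other than $\lambda_n$.

\begin{theorem}\label{th:multi}
Consider any number of channels, either arbitrary with free choice or identical with greedy choice. For every admissible $n$, the following hold.
\begin{enumerate}
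\item There is $\lambda_n^*(\vl_{-n},l)\in[0,1]$ such that $Q^n(\vl,l)\ge Q_0(\vl,l)$ if and only if $\lambda_n\ge\lambda_n^*(\vl_{-n},l)$.
\item There is $l_n^*(\vl_{-n})\in\{1,2,\dots,\infty\}$ such that, for $\lambda_n<1$, we have $Q_2^n(\vl,l)\ge Q_1^n(\vl,l)$ if and only if $l\ge l_n^*(\vl_{-n})$.
\end{enumerate}
Consequently, the following policy is optimal. Sleep if $\lambda_n<\lambda_n^*$ for every admissible $n$. Otherwise sense an admissible channel $n$ with the largest $Q^n$, and after a busy result use the dedicated channel exactly when $l\ge l_n^*$.

If $f(\bar l)>B+c_s+P_{3G}-\Phi$, this policy sends every packet by delay $\bar l$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:multi}.\end{IEEEproof}

Under greedy choice, the SU therefore compares its largest belief with one threshold, determined by the delay and the other beliefs. For $N=1$ we recover the threshold structure stated in \cite{HHE}, with ties resolved in favor of sensing.

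\section{Monotonicity of the Threshold for a Single Channel}\label{sec:single}

In this section $N=1$ and $f$ is unbounded. We drop the channel index and write
\[
\rho=\alpha-\beta,\qquad p_k=\beta\,\frac{1-\rho^k}{1-\rho},\qquad q_k=1-p_k,\qquad d_k=p_{k+1}-p_k=\beta\rho^k .
\]
The $k$th iterate of $\Omega$ is $\Omega^k\lambda=p_k+\rho^k\lambda$. Thus $p_k$ is the belief $k$ slots after a busy result, if the SU has not sensed in between.

It is convenient to turn rewards into costs. Define $h(l)=g+f(l)$ and
\begin{equation}\label{eq:JK}
J(\lambda,l)=\Phi-P_p-g+V(\alpha,1)-V(\lambda,l),\qquad K=P_{3G}-P_p+V(\alpha,1)-V(\beta,1).
\end{equation}
Subtracting both sides of \eqref{eq:acoe} from $\Phi-P_p+V(\alpha,1)$ gives
\begin{equation}\label{eq:red}
\begin{aligned}
J(\lambda,l)&=\min\{S(\lambda,l),\ c_s+(1-\lambda)W_l\},& S(\lambda,l)&=h(l)+J(\Omega\lambda,l+1),\\
W_l&=\min\{U_l,K\},& U_l&=h(l)+J(\beta,l+1)=S(0,l).
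\end{aligned}
\end{equation}
Here $S$ is the cost of sleeping. After a busy result, $U_l$ is the cost of keeping the packet and $K$ is the cost of the dedicated channel. Both $U_l$ and $W_l$ are nondecreasing in $l$. The advantage of sensing over sleeping is
\[
\Delta(\lambda,l)=S(\lambda,l)-c_s-(1-\lambda)W_l .
\]
Since $J$ is bounded and $h(l)\to\infty$, sleeping is not optimal at large delays. Iterating \eqref{eq:red} therefore gives
\begin{equation}\label{eq:sched}
S(\lambda,l)=\min_{k\ge1}\Big\{\sum_{j=l}^{l+k-1}h(j)+c_s+(1-\Omega^k\lambda)W_{l+k}\Big\}.
\end{equation}
The minimum is attained when $l+k$ is the next sensing time of a policy that takes maximizing actions from delay $l+1$ on.

Given the two constants $g$ and $K$, the sequence $W_l$ follows by a finite backward recursion, because $W_l=K$ for $l\ge\bar l$. The threshold, described in \cite{HHE} by a fixed-point equation, can then be read from this sequence.

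\begin{corollary}\label{co:formula}
The threshold $\lambda^*(l)$ is the largest of $0$ and the ratios
\[
\frac{W_l-q_kW_{l+k}-\sum_{j=l}^{l+k-1}h(j)}{W_l-\rho^kW_{l+k}},\qquad 1\le k\le\max\{1,\bar l-l\},
\]
whose denominator is positive.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{ap:multi}.\end{IEEEproof}

We now ask whether the SU should become more willing to sense as its packet ages. A packet starts with belief $\alpha$ after a licensed transmission, and with belief $\beta$ after a dedicated one. As $g$ does not depend on the initial state, we let the first packet also start with one of these beliefs. All beliefs then lie between $\alpha$ and $\beta$.

A \emph{curve} is a function $\theta:\{1,2,\dots\}\to[0,1]$. A policy \emph{follows} $\theta$ if it senses exactly when $\lambda\ge\theta(l)$. Its choice between actions $1$ and $2$ is unrestricted. The negative results below also hold, with the same proofs, for the convention $\lambda>\theta(l)$.

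\begin{theorem}\label{th:one}
Let $N=1$, and fix any unbounded penalty $f$.
\begin{enumerate}
\item If $\alpha\le\beta$, then for all admissible costs some optimal policy follows a nonincreasing curve. More precisely, $\lambda^*(l+1)\le\lambda^*(l)$ whenever $\lambda^*(l)\le\beta$.
\item If $\alpha>\beta$, there are admissible costs and $\eta>0$ such that every policy following a nonincreasing curve has average reward at most $g-\eta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{ap:neg} and~\ref{ap:counter}.\end{IEEEproof}

Part 2 applies to $\alpha=0.15$, $\beta=0.1$ and $f(l)=\gamma\log l$, the channel and penalty for which decreasing thresholds were observed in \cite{HHE}. That observation thus depends on the chosen costs. Informally, an SU that will soon use the dedicated channel has one sensing attempt left, and it may gain by delaying that attempt until the belief has recovered further.

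For concave penalties, monotonicity survives within the life of each packet. A \emph{two-curve policy} has two nonincreasing curves $\theta_\alpha$ and $\theta_\beta$, and follows $\theta_x$ while it holds a packet that started with belief $x$. It needs one additional bit of memory.

\begin{theorem}\label{th:two}
Let $N=1$.
\begin{enumerate}
\item If $f$ is unbounded and concave, then for every channel and all admissible costs some two-curve policy is optimal. If $\alpha>\beta$, it can be chosen so that the intervals between successive sensing attempts for a packet are nonincreasing.
\item If $f(l)=\gamma l^a$ with $\gamma>0$ and $a>1$, there are a channel, admissible costs and $\eta>0$ such that every two-curve policy has average reward at most $g-\eta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{ap:concave} and~\ref{ap:counter}.\end{IEEEproof}

So, for every positively correlated channel and every unbounded concave penalty, two nonincreasing curves cover all admissible costs and one curve does not.

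\section{Numerical Illustrations}\label{sec:num}

The values in this section can be checked by substitution. The proofs do not use them.

\subsection{Single channel model}
Take $\alpha=3/4$, $\beta=1/4$, $f(l)=8l$, $c_s=94$, $P_p=100$, $\Phi=285.75$ and $P_{3G}=343.75$. Equations \eqref{eq:JK} and \eqref{eq:red} hold with $g=0$, $K=400$, $J(\alpha,1)=185.75$ and $J(\beta,1)=342$. We have $W_l=400$ for $l\ge3$, and Corollary~\ref{co:formula} gives the following thresholds.
\[
\begin{array}{c|cccc}
l&1&2&3&4\\\hline
W_l&367&384&400&400\\
\lambda^*(l)&71/175\approx0.406&17/46\approx0.370&0.38&0.34
\end{array}
\]
The belief $p_2=0.375$ lies between $\lambda^*(2)$ and $\lambda^*(3)$. A packet starting from $\beta$ reaches this belief at delay $2$, and the SU senses. A packet starting from $\alpha$ reaches it at delay $3$ if its first attempt fails, and the SU sleeps. Both situations recur with positive frequency.

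\subsection{Multiple channel model}\label{sec:ex2}
This example shows why Theorem~\ref{th:multi} asks for identical channels under greedy choice. Let $(\alpha_1,\beta_1)=(3/4,1/4)$ and $\alpha_2=\beta_2=\lambda_2=3/5$. The SU must sense the channel with the larger belief, with ties going to channel $2$. Take $c_s=\Phi-P_p=72$, $P_{3G}-P_p=140$ and $f(l)=100(l-1)$, and write $x=\lambda_1$.

The optimality equation has a solution with $g=-28$ and $V(3/4,1)=12$. For $x\le3/5$ it has $V(x,1)=0$, and $V(x,l)=-28$ when $l\ge2$. For $x>3/5$ it has $V(x,l)=152x-112$ when $l\ge2$. At $l=1$ and $x>3/5$, sensing has value $112x-100$, and its advantage over sleeping is
\[
112x-72\quad(0.6<x\le0.7),\qquad\qquad 36x-26\quad(x>0.7).
\]
The advantage is positive at $x=0.68$ and negative at $x=0.71$. The maximizing action is therefore not of threshold type, although these two states are transient.

With channel $2$ alone and the same costs, $g=-28$ and $\lambda^*(1)=0.72$, which exceeds the stationary idle probability $0.6$. Hence the inequality $g>-f(l)$, used in the proof of \cite[Prop.~4]{HHE}, can fail. So can the statement in \cite[Prop.~5]{HHE} that the SU never sleeps above the stationary probability.

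\section{Conclusion and Perspectives}\label{sec:concl}

The threshold structure of the energy-delay problem extends to any number of channels under free choice, and to identical channels under greedy choice. For one channel and an unbounded penalty, the sign of the correlation decides whether one nonincreasing curve is optimal for all admissible costs. If the penalty is also concave, two curves are always enough. We have not determined how the thresholds vary with the delay when $N\ge2$, nor characterized all penalties for which two curves suffice. Sensing errors also remain to be treated.

\appendix

\subsection{Proof of Proposition \ref{pr:value}}\label{ap:value}

Let $\Sigma$ be the simplex of distributions on $\{0,1\}^N$, and let $\Sigma_\kappa$ consist of those whose entries are all at least $\kappa$. We allow any $\nu\in\Sigma$ as a belief. It is updated by conditioning on the observation, applying the transition matrix and, under greedy choice, permuting the positions. Every updated belief lies in $\Sigma_\kappa$.

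Put $r_+=\Phi-c_s-P_p\ge0$ and $r_-=\Phi-c_s-P_{3G}$. No reward exceeds $r_+$, and action $2$ earns at least $r_-$. For $0<\delta<1$, the $\delta$-discounted Bellman operator is therefore a contraction on bounded functions of $(\nu,l)$. Its fixed point $V_\delta$ satisfies $r_-\le(1-\delta)V_\delta\le r_+$.

The operator preserves convexity in $\nu$. Indeed, the probability of an observation times the value of the updated belief is the positively homogeneous extension of a convex function, evaluated at a linear function of $\nu$. The operator also preserves the property of being nonincreasing in $l$. If $f$ is concave, it preserves convexity in $l$, since it takes maxima of sums of convex sequences. Thus $V_\delta$ has these properties.

Let $M$ and $m$ be the supremum and infimum of $V_\delta(\cdot,1)$ on $\Sigma$. For $\nu\in\Sigma_\kappa$ and any $\nu'\in\Sigma$, we can write $\nu=\kappa\nu'+(1-\kappa)\nu''$ with $\nu''\in\Sigma$. Convexity and monotonicity in $l$ give $V_\delta(\nu,l)\le\kappa m+(1-\kappa)M$ on $\Sigma_\kappa$. Hence $M\le r_++\delta[\kappa m+(1-\kappa)M]$, and so
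\[
\kappa(M-m)\le[1-\delta(1-\kappa)](M-m)\le r_+-(1-\delta)m .
\]
Action $2$ gives $V_\delta(\nu,l)\ge r_-+\delta m$ at every state. Since $(1-\delta)m\ge r_-$, we obtain
\[
0\le M-V_\delta(\nu,l)\le\frac{r_+-(1-\delta)m}{\kappa}+(1-\delta)m-r_-\le\frac{r_+-r_-}{\kappa}=B .
\]

Uniformly bounded convex functions on $\Sigma$ are uniformly Lipschitz on $\Sigma_\kappa$, a compact subset of its relative interior. By the Arzel\`a--Ascoli theorem and a diagonal argument in $l$, there is a sequence $\delta\uparrow1$ along which $V_\delta-M$ converges on $\Sigma_\kappa$ for every $l$, and $(1-\delta)M$ converges to some $g$. The right side of the discounted equation only uses values on $\Sigma_\kappa$. So $V_\delta-M$ converges on all of $\Sigma$, and its limit $V$ solves the average reward equation. Restricting $V$ to product distributions gives \eqref{eq:acoe}. A product distribution is affine in each $\lambda_n$, so all the stated properties follow.

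Finally, take any bounded solution and any policy. Define the \emph{loss} $e_t\ge0$ in slot $t$ as $g+V$ minus the value of the chosen action, both at the current state. Telescoping gives
\begin{equation}\label{eq:loss}
\mathbb E\sum_{t=1}^Tr_t=Tg-\mathbb E\sum_{t=1}^Te_t+O(1).
\end{equation}
This proves the last assertion.

\subsection{Proof of Theorem \ref{th:multi} and Corollary \ref{co:formula}}\label{ap:multi}

Fix $n$, $\vl_{-n}$ and $l$. By \eqref{eq:key}, the brackets in $Q_1^n$ and $Q_2^n$ do not depend on $\lambda_n$. The two values differ only in the coefficient of $1-\lambda_n$, so their maximum $Q^n$ is affine in $\lambda_n$. The function $Q_0$ is convex in $\lambda_n$. It is also continuous, because the coordinates of $\Omega\vl$ lie in $(0,1)$. Hence $\{\lambda_n:Q^n\ge Q_0\}$ is a closed interval. At $\lambda_n=1$, \eqref{eq:key} and \eqref{eq:costs} give
\[
Q^n-Q_0=(\Phi-c_s-P_p)+f(l)+V(\Omega_n^0\vl,1)-V(\Omega_n^0\vl,l+1)\ge0 .
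\]
The interval thus contains $1$, which proves part 1. Next,
\[
Q_2^n-Q_1^n=(1-\lambda_n)\big[\Phi-P_{3G}+f(l)+V(\Omega_n^1\vl,1)-V(\Omega_n^1\vl,l+1)\big].
\]
The bracket does not depend on $\lambda_n$ and is nondecreasing in $l$, which proves part 2. The stated policy always takes a maximizing action, so it is optimal. For $l\ge\bar l$ the bracket is positive, and $Q_2^n\ge\Phi-c_s-P_{3G}-B>-f(l)\ge Q_0$. The packet is therefore sent.

For the corollary, the minimum in \eqref{eq:sched} is attained at some $k\le\max\{1,\bar l-l\}$. So $\Delta(\lambda,l)\ge0$ if and only if, for all these $k$,
\[
\lambda(W_l-\rho^kW_{l+k})\ge W_l-q_kW_{l+k}-\sum_{j=l}^{l+k-1}h(j).
\]
Each inequality holds at $\lambda=1$. Those in which the coefficient of $\lambda$ is nonpositive therefore hold on all of $[0,1]$. The others give the formula.

\subsection{Proof of Theorem \ref{th:one}, Part 1}\label{ap:neg}

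Let $\alpha\le\beta$, so that $\Omega\lambda\le\beta$ for all $\lambda$. Suppose that $\Delta(\lambda,l+1)<0$, and let $t\ge l+2$ be an optimal next sensing time from $(\lambda,l+1)$. Sleeping for the same number of slots from $(\lambda,l)$ leads to the same belief, which is at most $\beta$, at delay $t-1$. Since $W_t\ge W_{t-1}$, \eqref{eq:sched} gives
\begin{equation}\label{eq:shift}
S(\lambda,l+1)-S(\lambda,l)\ge h(t-1)-h(l)+(1-\beta)(W_t-W_{t-1}).
\end{equation}

\emph{Step 1: if $\Delta(\beta,l+1)<0$, then $\Delta(\beta,l)<0$.}
If $W_l=K$, then $W_{l+1}=K$, and \eqref{eq:shift} gives $\Delta(\beta,l)\le\Delta(\beta,l+1)<0$. Otherwise $W_l=U_l=h(l)+S(\beta,l+1)$. Take $\lambda=\beta$ in \eqref{eq:shift} and put $Z=h(t-1)+c_s+(1-\beta)W_t$. Then
\begin{align*}
\Delta(\beta,l)&\le W_l-h(t-1)-(1-\beta)(W_t-W_{t-1})-c_s-(1-\beta)W_l\\
&=\beta W_l+(1-\beta)W_{t-1}-Z .
\end{align*}
By \eqref{eq:red}, $W_{t-1}\le U_{t-1}\le Z$. Since $\Delta(\beta,l+1)<0$, we also have
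\[
W_l<h(l)+c_s+(1-\beta)W_{l+1}\le Z .
\]
Hence $\Delta(\beta,l)<0$.

\emph{Step 2: if $\lambda\le\beta$ and $\Delta(\lambda,l)\ge0$, then $\Delta(\lambda,l+1)\ge0$.}
Theorem~\ref{th:multi} gives $\Delta(\beta,l)\ge0$. By Step 1, $\Delta(\beta,j)\ge0$ for every $j\ge l$. For these $j$ we thus have $U_j=h(j)+c_s+(1-\beta)W_{j+1}$, and
\[
0\le W_{j+1}-W_j\le U_{j+1}-U_j=h(j+1)-h(j)+(1-\beta)(W_{j+2}-W_{j+1}).
\]
Suppose that $\Delta(\lambda,l+1)<0$, and take $t$ as in \eqref{eq:shift}. Apply the last inequality for $j=l,\dots,t-2$. All increments are nonnegative and there is at least one step, so
\[
W_{l+1}-W_l\le h(t-1)-h(l)+(1-\beta)(W_t-W_{t-1})\le S(\lambda,l+1)-S(\lambda,l).
\]
It follows that $\Delta(\lambda,l+1)-\Delta(\lambda,l)\ge\lambda(W_{l+1}-W_l)\ge0$, a contradiction.

Step 2 shows that $\lambda^*(l+1)\le\lambda^*(l)$ whenever $\lambda^*(l)\le\beta$. Set $\theta(l)=\lambda^*(l)$ in that case, and $\theta(l)=1$ otherwise. This curve is nonincreasing. The policy of Theorem~\ref{th:multi} follows it, since all beliefs are at most $\beta<1$.

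\subsection{Proof of Theorem \ref{th:two}, Part 1}\label{ap:concave}

The case $\alpha\le\beta$ is covered by Theorem~\ref{th:one}. Let $\alpha>\beta$, so that $0<\rho<1$ and $p_k$ is strictly increasing. An unbounded, nondecreasing and concave $f$ is strictly increasing. By Proposition~\ref{pr:value}, the sequence $U_l$ is then concave and strictly increasing.

\begin{lemma}\label{le:gap}
Suppose that $\Delta(\lambda,l)\ge0$ and $W_l=U_l$. Suppose also that, after a busy result at delay $l$, it is optimal to sleep for $k\ge1$ slots and then sense. Then $\lambda>p_k$.
\end{lemma}

\begin{IEEEproof}
Put $t=l+k+1$. By assumption,
\begin{equation}\label{eq:Wl}
W_l=\sum_{j=l}^{t-1}h(j)+c_s+q_{k+1}W_t .
\end{equation}
We compare sensing at delay $l$ with two other schedules.

First, omit the attempt at $l$ and sense at $t$. By \eqref{eq:sched} and \eqref{eq:Wl}, $S(\lambda,l)\le W_l-\lambda\rho^{k+1}W_t$. Since $\Delta(\lambda,l)\ge0$, we get $\lambda(W_l-\rho^{k+1}W_t)\ge c_s>0$. Therefore
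\begin{equation}\label{eq:skip}
W_l>\rho^{k+1}W_t .
\end{equation}

Second, move the attempt from $l$ to $l+1$ and keep the one at $t$. Put $z=d_kW_t-h(l)$. Equations \eqref{eq:sched} and \eqref{eq:Wl} give $U_{l+1}\le W_l+z$. Thus $z\ge U_{l+1}-U_l>0$, and concavity yields
\begin{equation}\label{eq:conc}
W_t-W_l\le U_t-U_l\le(k+1)z .
\end{equation}
Moreover $S(\lambda,l)\le h(l)+c_s+(1-\Omega\lambda)(W_l+z)$. So $\Delta(\lambda,l)\ge0$ implies $\varphi(\lambda)\le0$, where
\begin{align*}
\varphi(x)&=(1-x)W_l-h(l)-(1-\Omega x)(W_l+z)\\
&=(\Omega x-x)W_l-d_kW_t+(\Omega x)z .
\end{align*}
We regard $\Omega x=\beta+\rho x$ and $\varphi$ as affine functions on the real line. By \eqref{eq:skip},
\[
\varphi(-\beta/\rho)=\frac\beta\rho\,(W_l-\rho^{k+1}W_t)>0 .
\]
Since $p_{k+1}=d_0+\dots+d_k>(k+1)d_k$, inequality \eqref{eq:conc} gives
\[
\varphi(p_k)=p_{k+1}z-d_k(W_t-W_l)\ge[p_{k+1}-(k+1)d_k]z>0 .
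\]
Hence $\varphi>0$ on $[-\beta/\rho,p_k]$, which contains $[0,p_k]$. It follows that $\lambda>p_k$.
\end{IEEEproof}

Fix $x\in\{\alpha,\beta\}$. Run the policy of Theorem~\ref{th:multi} from $(x,1)$ with every sensing result busy, until the packet is sent. Every packet that starts from $x$ visits an initial segment of this trajectory. Let $t_1<\dots<t_m$ be the sensing delays and $x_1,\dots,x_m$ the beliefs at these delays. For $i<m$, let $k_i=t_{i+1}-t_i-1$.

We have $p_{k_i}<x_i$ for every $i<m$. This is Lemma~\ref{le:gap} if $k_i\ge1$, and it is immediate if $k_i=0$ because $p_0=0$. Since $x_{i+1}=p_{k_i+1}$, it follows that $k_{i+1}\le k_i$ whenever $i+1<m$. This is the assertion about intervals.

Define $\theta_x(l)=\min\{x_i:t_i\le l\}$, with $\theta_x(l)=1$ for $l<t_1$. This curve is nonincreasing. The belief is below it before $t_1$, and is at least $\theta_x(t_i)$ at each $t_i$. Strictly between $t_i$ and $t_{i+1}$ the belief is at most $p_{k_i}$, and $p_{k_i}\le p_{k_j}<x_j$ for every $j\le i$. So the belief is below the curve there as well. The optimal policy thus follows $\theta_x$ for every packet that starts from $x$.

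\subsection{Proof of the Second Parts of Theorems \ref{th:one} and \ref{th:two}}\label{ap:counter}

We first build costs for which the best interval between attempts is $s$ or $s+1$, and for which the penalty decides between the two.

\begin{lemma}\label{le:build}
Let $\alpha>\beta$ and let $f$ be unbounded. Fix integers $1\le s<L$ and $\varepsilon>0$. There are admissible costs and a bounded solution of \eqref{eq:acoe} for which $w_l=K-W_l$ is nonincreasing and the following hold.
\begin{enumerate}
\item[(i)] $w_l=0$ for $l\ge L$, and $w_l\ge\sum_{j=0}^{s-1}[f(L+j)-f(l+j)]$ for $l<L$.
\item[(ii)] $\Delta(\lambda,l)>0$ for all $l$ and all $\lambda\ge p_{s+1}$, including $\lambda=\alpha$.
\item[(iii)] $\Delta(p_s,l)=f(l)-f(L)-\varepsilon+q_sw_l-q_{s+1}w_{l+1}$ for all $l$.
\item[(iv)] $\Delta(p_k,l)<0$ for $1\le k<s$ and $l\le L$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For a large number $K$, set
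\[
g=d_sK-f(L)-\varepsilon,\qquad h=g+f,\qquad
c_s=\max_{k\ge1}\Big\{p_kK-\sum_{j=0}^{k-1}h(L+j)\Big\}.
\]
The numbers $d_k$ are positive and strictly decreasing, so $g>d_{s+1}K>0$ for large $K$. The maximum exists because $h(l)\to\infty$. Its first term is $(d_0-d_s)K+\varepsilon$, so $c_s>0$. Passing from $k$ to $k+1$ changes the term by $d_kK-h(L+k)$. For $k<s$ this equals $(d_k-d_s)K+O(1)$ as $K\to\infty$. Hence, for large $K$, the maximum is attained at some $k^*\ge s$.

Choose $l_0\ge L$ with $h(l_0)\ge K$. For $l\ge l_0$, the values $W_l=K$ and $J(\lambda,l)=c_s+(1-\lambda)K$ solve \eqref{eq:red}. Extend them to smaller $l$ by \eqref{eq:red}. Backward induction shows that $J$ and $W$ are nondecreasing in $l$, with $c_s\le J\le c_s+K$ and $0<W_l\le K$. Take any $P_p\ge0$ and put
\[
\Phi=P_p+g+J(\alpha,1),\qquad P_{3G}=P_p+K+J(\alpha,1)-J(\beta,1).
\]
The bounds on $J$ show that these costs are admissible. The function $V=-J$ satisfies \eqref{eq:JK}, and so it solves \eqref{eq:acoe}.

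We have $w_l=\max\{0,K-U_l\}$, and \eqref{eq:sched} gives
\begin{equation}\label{eq:w}
K-U_l=\max_{k\ge1}\Big\{p_kK-\sum_{j=0}^{k-1}h(l+j)-c_s+q_kw_{l+k}\Big\}.
\end{equation}
By the definition of $c_s$ and backward induction, $w_l=0$ for $l\ge L$. For $l<L$, the term $k=k^*$ is at least $\sum_{j<k^*}[f(L+j)-f(l+j)]$. This proves (i).

The map $\Omega$ sends $[p_{s+1},1]$ into itself, and $\Omega x-x\le d_{s+1}$ on this interval. So for $\lambda\ge p_{s+1}$, the $k$th term of \eqref{eq:sched} exceeds $c_s+(1-\lambda)W_l$ by at least
\[
kg-(\Omega^k\lambda-\lambda)W_l\ge k(g-d_{s+1}K)>0 .
\]
As $\alpha=\Omega1>\Omega p_s=p_{s+1}$, this proves (ii). In particular $J(p_{s+1},l+1)=c_s+q_{s+1}W_{l+1}$. Thus $\Delta(p_s,l)=h(l)+q_{s+1}W_{l+1}-q_sW_l$, which is (iii).

By (ii), the maximum in \eqref{eq:w} is attained at some $k\le s+1$. The definition of $c_s$ then gives $w_l\le(s+1)f(L+s)+w_{l+1}$. Hence $w_l\le L(s+1)f(L+s)$, a bound that does not depend on $K$. For $1\le k<s$ and $l\le L$, the first term of \eqref{eq:sched} gives
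\[
\Delta(p_k,l)\le h(l)-d_kK+w_l\le(d_s-d_k)K+O(1).
\]
This is negative for large $K$, which proves (iv).
\end{IEEEproof}

The next lemma turns a conflict with the maximizing actions into a loss of average reward. A \emph{busy run} is a trajectory that starts at $(\alpha,1)$, has only busy sensing results, and ends when two packets have been sent.

\begin{lemma}\label{le:loss}
Let $N=1$, let $f$ be unbounded, and fix a bounded solution of \eqref{eq:acoe}. There is $\eta>0$ with the following property. If a policy can never perform a busy run made only of maximizing actions, then its average reward is at most $g-\eta$.
\end{lemma}

\begin{IEEEproof}
All beliefs lie in $[\kappa,1-\kappa]$. So there is a delay $l_1$ from which actions $0$ and $1$ have loss at least $1$. Only finitely many states with delay below $l_1$ are reachable. Hence every non-maximizing action at a reachable state has loss at least some $e>0$.

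After any history, consider the next $3l_1$ slots. With conditional probability at least $\kappa^{3l_1}$, the first sensing result in these slots, if there is one, is idle and all the others are busy. On this event, a policy using only maximizing actions would reach $(\alpha,1)$ within $l_1$ slots, and would complete a busy run within $2l_1$ more. The given policy must therefore take a non-maximizing action. By \eqref{eq:loss}, we may take $\eta=e\kappa^{3l_1}/(3l_1)$.
\end{IEEEproof}

\emph{Theorem \ref{th:one}, part 2.}
We claim that some $s\ge1$ satisfies
\begin{equation}\label{eq:s}
q_s[f(2s)-f(s)]>f(s+1)-f(s).
\end{equation}
Put $u_j=f(j+1)-f(j)\ge0$ and $q_\infty=(1-\alpha)/(1-\rho)>0$. We have $q_s\ge q_\infty$. If \eqref{eq:s} always failed, then $q_\infty\sum_{j=s}^{2s-1}u_j\le u_s$ for every $s$. Sum these inequalities over $s\le n$. Each $u_j$ with $j\le n$ occurs $\lceil j/2\rceil$ times on the left, so
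\[
\sum_{j=1}^n\Big(\frac{q_\infty j}{2}-1\Big)u_j\le0\qquad\text{for all }n .
\]
This is impossible because $\sum_ju_j=\infty$, and the claim follows.

Take such an $s$, and let $\varepsilon>0$ be smaller than the difference of the two sides of \eqref{eq:s}. Apply Lemma~\ref{le:build} with $L=s+1$. By (i), $w_1\ge w_s\ge f(2s)-f(s)>0$. By (iii),
\[
\Delta(p_s,s)>0,\qquad \Delta(p_s,s+1)=-\varepsilon<0 .
\]
Consider a busy run made of maximizing actions. The SU senses at $(\alpha,1)$ by (ii), and keeps the packet because $w_1>0$. By (iv) it reaches $(p_s,s+1)$, where it sleeps. The second packet starts at $(p_1,1)$. By (iv) it reaches $(p_s,s)$, where the SU senses.

A policy following a nonincreasing curve cannot both sense at $(p_s,s)$ and sleep at $(p_s,s+1)$. Lemma~\ref{le:loss} completes the proof.

\emph{Theorem \ref{th:two}, part 2.}
Let $f(l)=\gamma l^a$ with $a>1$, and put
\[
b=f(2s)-f(s),\qquad F=\sum_{j=0}^{s-1}[f(2s+j)-f(s+j)] .
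\]
As $s\to\infty$,
\[
\frac{F}{(s+1)b}\longrightarrow\frac{1}{2^a-1}\int_0^1\big[(2+x)^a-(1+x)^a\big]\,dx .
\]
The limit exceeds $1$, because the integrand is strictly increasing. Fix $s\ge2$ with $F>(s+1)b$. The ratio $p_{s+1}/d_s=\sum_{i=0}^s\rho^{-i}$ tends to $s+1$ as $\rho\to1$. We can therefore choose $\alpha=1-\beta$ with $\beta$ small, and then $\varepsilon>0$, such that
\[
d_sF>p_{s+1}(b+\varepsilon),\qquad \varepsilon<f(2s+1)-f(2s).
\]

Apply Lemma~\ref{le:build} with $L=2s$. By (i), $w_s\ge F$ and $w_{s+1}>0$, so $W_s=U_s$ and $W_{s+1}=U_{s+1}$. By (iii), $\Delta(p_s,2s)<0<\Delta(p_s,2s+1)$. Together with (ii) and (iv), this shows that after a busy result at delay $s$ or $s+1$, the next attempt is at delay $2s+1$. Equation \eqref{eq:sched} then gives
\[
w_s-w_{s+1}=U_{s+1}-U_s=d_sK-h(s)=b+\varepsilon .
\]
Substituting in (iii), we find
\[
\Delta(p_s,s)=d_sw_s-p_{s+1}(b+\varepsilon)>0 .
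\]
In a busy run made of maximizing actions, the second packet thus reaches $(p_s,s)$, where the SU senses and keeps it. The same packet then reaches $(p_s,2s)$, where the SU sleeps. No nonincreasing curve $\theta_\beta$ allows both decisions. Lemma~\ref{le:loss} completes the proof.

\begin{thebibliography}{10}

\bibitem{HHE} O. Habachi, Y. Hayel and R. El-Azouzi, ``Optimal energy-delay tradeoff for opportunistic spectrum access in cognitive radio networks,'' \emph{Telecommunication Systems}, vol.~67, no.~4, pp.~763--780, 2018. Statements and numbering refer to arXiv:1610.00044.

\bibitem{CZS} Y. Chen, Q. Zhao and A. Swami, ``Distributed spectrum sensing and access in cognitive radio networks with energy constraint,'' \emph{IEEE Trans. Signal Processing}, vol.~57, no.~2, 2009.

\bibitem{YBS} G. Yao, A. M. Bedewy and N. B. Shroff, ``Age-optimal low-power status update over time-correlated fading channel,'' arXiv:2012.02958.

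\bibitem{Wang} X. Wang, S. Gan, Y. Huang, X. Zhao, C. Xu and X. Chen, ``Partially observable restless bandits for age-optimal scheduling over Markov channels,'' arXiv:2605.21016.

\bibitem{MS} K. Mitsuhashi and H. Sasahara, ``Monotonicity in sensor scheduling for remote state estimation over hidden Markov channels,'' arXiv:2612.40096.

\bibitem{ZKL} Q. Zhao, B. Krishnamachari and K. Liu, ``On myopic sensing for multi-channel opportunistic access: structure, optimality, and performance,'' \emph{IEEE Trans. Wireless Communications}, vol.~7, no.~12, 2008.

\bibitem{Ahmad} S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \emph{IEEE Trans. Information Theory}, vol.~55, no.~9, pp.~4040--4050, 2009.

\bibitem{BHP} R. E. Barlow, L. C. Hunter and F. Proschan, ``Optimum checking procedures,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~11, pp.~1078--1095, 1963.

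\bibitem{LZ} K. Liu and Q. Zhao, ``Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access,'' \emph{IEEE Trans. Information Theory}, vol.~56, no.~11, 2010.

\bibitem{Platzman} L. K. Platzman, ``Optimal infinite-horizon undiscounted control of finite probabilistic systems,'' \emph{SIAM J. Control and Optimization}, vol.~18, no.~4, 1980.

\end{thebibliography}

\end{document}
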